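\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[sectionbib]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\def\norm#1{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\half}{\frac 1 2}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\mainmatter

\title{Sums of Smooth Polyak-\L{}ojasiewicz Functions:\\ Quadratic Growth and the Number of Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sums of Smooth Polyak-\L{}ojasiewicz Functions}
\institute{}

\maketitle

\begin{abstract}
A sum of Polyak-\L{}ojasiewicz (PL) functions need not be PL. We determine what such a sum can be, for functions with a Lipschitz gradient in dimension $n\geq 2$. If $S$ is the solution set of at least one such PL function, then the finite sums of PL functions with solution set $S$ are exactly the functions with solution set $S$ that satisfy quadratic growth (QG). For functions with a unique minimizer and QG condition number $\kappa\geq 3$, the worst-case number of PL terms needed is exactly $3+\lfloor (\kappa-3)^2/(8(\kappa-1))\rfloor$. For the same functions and fixed $n$, the best PL condition number that can be guaranteed for terms having the same unique minimizer is $\Theta(\kappa^{(n+1)/(n-1)})$. We also give a sum of three PL functions that is invex and satisfies QG but is not PL on any neighbourhood of its minimizer, which answers a question of Karimi, Nutini, and Schmidt.
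\end{abstract}

\section{Story of the Problem}\label{sec:intro}

This note is about the following question:
\begin{quote}``\emph{How much of the PL condition is left after we add PL functions together?}''\end{quote}
Most objectives in machine learning are sums, and we usually establish strong convexity by looking at one term at a time. The PL condition~\citep{polyak,karimi2016} can replace strong convexity in many convergence proofs, but it cannot be checked in this way. In their retrospective, \citet{karimi2026} put the difficulty of verifying PL first in their list of criticisms, and point to its failure to survive addition.

We might hope that this failure is mild, particularly if the terms agree about where the solutions are. In that case something does survive. Each term grows quadratically away from the solution set, so the sum satisfies the quadratic growth (QG) condition. But QG is at the weak end of the hierarchy of~\citet{karimi2026}, and it allows gradient descent to get stuck. Is there a stronger property that all of these sums have?

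For functions with a Lipschitz gradient in two or more dimensions, we show that there is not. As soon as a set is the solution set of one such PL function, \emph{every} such QG function with this solution set is a sum of PL functions with this solution set.

\subsection{Three PL Functions with a Bad Sum}\label{sec:example}

A small example shows the mechanism. Using polar coordinates $(r,\vartheta)$ in the plane, define for $i=1,2,3$
\[
f_i = r^2\Phi_i,\qquad \Phi_i = 2+\sin\alpha_i+u\cos^2\alpha_i,\qquad \alpha_i=\vartheta+\frac{2\pi i}{3},\qquad u=\frac14\sin(40\log r).
\]
Each $f_i$ has a Lipschitz gradient, and its unique minimizer is the origin since $1\leq\Phi_i\leq 3$. The radial and angular components of $\nabla f_i$ are
\[
r\left(2\Phi_i+10\cos(40\log r)\cos^2\alpha_i\right)\qquad\text{and}\qquad r\cos\alpha_i\,(1-2u\sin\alpha_i).
\]
The first is at least $r$ if $\cos^2\alpha_i\leq 1/10$, and otherwise the second has magnitude at least $r/\sqrt{40}$. Thus $\half\norm{\nabla f_i}^2\geq f_i/240$, which is the PL inequality. On the other hand,
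\[
f_1+f_2+f_3=r^2\left(6+\tfrac38\sin(40\log r)\right)
\]
has infinitely many circles of non-global local minima.

Each $f_i$ has one ridge and one valley, along which it ignores $u$. It only responds to $u$ on the slopes in between, where the angular derivative protects it from having stationary points. Our constructions push this idea to the point where $u$ can encode an arbitrary QG function.

\subsection{Contributions}

All of the results below concern functions on $\R^n$ with a Lipschitz gradient, for $n\geq 2$.
\begin{enumerate}
\item We characterize sums of PL functions that have a common solution set: they are the QG functions with this solution set (Theorem~\ref{thm:closure}). This holds for every set that is the solution set of some PL function. A consequence is that no condition preserved by addition can capture PL without also admitting all of QG.
\item We find the exact worst-case number of terms needed for a function with a unique minimizer and QG condition number $\kappa\geq3$ (Theorem~\ref{thm:count}). It is the same in all dimensions $n\geq 2$. It equals 3 for $3\leq\kappa<7+4\sqrt2$, and it grows like $\kappa/8$. The lower bound applies even if the terms have unrelated solution sets.
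\item For the same functions, we find how well-conditioned the terms can be when they all have the same unique minimizer (Theorem~\ref{thm:cond}). For fixed $n$ the worst-case answer has order $\kappa^{(n+1)/(n-1)}$, so it is $\kappa^3$ in the plane and $\kappa^2$ in three dimensions.
\end{enumerate}
We also settle a question left open by~\citet{karimi2026}: QG and invexity do not imply PL on a compact set containing the solutions (Corollary~\ref{cor:invex}).

\section{Relationships Between Conditions (Under Addition)}\label{sec:results}

We first fix the definitions and then state the results. The proofs are in the appendices.

\subsection{Definitions of the Conditions}

We say that $f:\R^n\to\R$ is \emph{smooth} (or $L$-smooth) if $\nabla f$ is $L$-Lipschitz continuous. We assume that $f$ has a non-empty solution set $S=\arg\min f$, and write $f^*$ for the optimal value and $d(x)$ for the distance from $x$ to $S$. Each condition below is required to hold for all $x$, with some $\mu>0$.
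\begin{enumerate}
\item \textbf{Restricted Secant Inequality} (RSI): For every point $x_p\in S$ nearest to $x$,
\[
\langle\nabla f(x),x-x_p\rangle\geq\mu\, d(x)^2.
\]
\item \textbf{Polyak-\L{}ojasiewicz} (PL):
\[
\half\norm{\nabla f(x)}^2\geq\mu(f(x)-f^*).
\]
\item \textbf{Quadratic Growth} (QG):
\[
f(x)-f^*\geq\frac\mu2\, d(x)^2.
\]
\end{enumerate}
We call $L/\mu$ the PL or QG \emph{condition number}, according to the inequality that $\mu$ comes from. We write $\Q_n(\kappa)$ for the smooth functions on $\R^n$ that have a unique minimizer and satisfy QG with $L/\mu\leq\kappa$. A smooth function is \emph{invex} if all of its stationary points are solutions.

We use the following known relationships~\citep{karimi2016,karimi2026}. For smooth functions RSI implies PL, and PL implies QG with the same $\mu$. In one dimension RSI and PL are equivalent, while in the plane they are separated by a spiralling ``toilet flush'' function.

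\subsection{Which Functions are Sums}

If two functions have the same solution set, then so does their sum. The RSI and QG inequalities are linear in $f$, so both are preserved by such sums. In one dimension it follows that PL is also preserved. In all other dimensions we get the opposite extreme.

\begin{theorem}\label{thm:closure}
Let $n\geq 2$, and let $S\subseteq\R^n$ be the solution set of some smooth PL function $P$. For a smooth function $f$ with solution set $S$, the following are equivalent:
\begin{itemize}
\item $f$ satisfies QG.
\item $f$ is a finite sum of smooth PL functions that each have solution set $S$.
\end{itemize}
Further, if $P-P^*\leq f-f^*\leq\Gamma(P-P^*)$ with $\Gamma\geq 1$, then at most $212\,\Gamma$ terms are needed.
\end{theorem}

The assumption on $S$ is clearly necessary for the second statement. It holds for every non-empty closed convex set, where we can use $P=\frac\mu2d^2$ and $\Gamma=L/\mu$. It also holds for some non-convex sets, such as the curved valley of solutions shown by~\citet{karimi2026}. We give the proof in Appendix~\ref{sec:closure}.

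Writing $\Sigma$ for ``finite sums of'', for smooth functions with a given unique minimizer and $n\geq2$ the weak end of the hierarchy becomes
\[
\Sigma(RSI)\equiv(RSI)\subseteq(PL)\subset\Sigma(PL)\equiv(QG).
\]
This limits the kinds of tests that could exist for PL.

\begin{corollary}\label{cor:tests}
Let $n$ and $S$ be as in Theorem~\ref{thm:closure}. Suppose that a property of smooth functions with solution set $S$ is preserved by addition and is implied by PL. Then it is implied by QG.
\end{corollary}

For example, the corollary applies to any system of homogeneous linear inequalities on the values and derivatives of $f$. If such a system accepts all smooth PL functions with solution set $\{0\}$ in the plane, then it accepts the function with infinitely many bad local minima from Section~\ref{sec:example}.

\subsection{The Number of Terms}

When the minimizer is unique we can count the terms exactly.

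\begin{theorem}\label{thm:count}
Let $n\geq2$ and $\kappa\geq3$, and define
\[
k(\kappa)=3+\left\lfloor\frac{(\kappa-3)^2}{8(\kappa-1)}\right\rfloor.
\]
\begin{itemize}
\item Every $f\in\Q_n(\kappa)$ is a sum of $k(\kappa)$ smooth PL functions that each have the same unique minimizer as $f$.
\item Some $f\in\Q_n(\kappa)$ is not a sum of fewer than $k(\kappa)$ smooth PL functions, whatever their solution sets and condition numbers.
\end{itemize}
\end{theorem}

Here is where the formula comes from. Picture a radial function with a circular wall of height $\rho$, surrounded by a moat of height $1$. Smoothness and QG allow $\rho$ to be as large as $1+(\kappa-3)^2/(8(\kappa-1))$. A non-negative PL term keeps increasing under gradient ascent, which eventually has to cross the moat, so the term contributes less than $1$ to the wall. It also needs a valley through the wall in order to reach its minimizer, and there the other terms have to supply the height. This leads to the requirement $k-1>\rho$.

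The harder direction is that there is no other obstruction, even for non-radial functions. In the plane we use ridges whose widths vary with $f$. For $n\geq3$ the analogous pattern of ridges on the sphere must have singular points, which we repair with a vortex built from harmonic functions. The details are in Appendix~\ref{sec:count}.

Since $k(\kappa)=3$ for $3\leq\kappa<7+4\sqrt2\approx12.66$, three terms are enough for many counter-examples. The next one shows that PL is not restored by assuming that the sum has no bad stationary points.

\begin{corollary}\label{cor:invex}
With $r=\norm x$ and $f(0)=0$, the function
\[
f(x)=r^2\left(1+\frac{\sin(2\log r)}{\sqrt2}\right)+\frac{r^4}{10(1+r^2)}
\]
is smooth, invex, and satisfies QG on $\R^n$ for every $n\geq1$. It does not satisfy the PL inequality on any neighbourhood of its unique minimizer $0$. For $n\geq2$ it is a sum of three smooth PL functions with solution set $\{0\}$.
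\end{corollary}

We check this in Appendix~\ref{sec:invex}. The function is not $C^2$ at the origin, which is unavoidable because QG and PL are locally equivalent for $C^2$ functions~\citep{rebjock}.

\subsection{The Conditioning of the Terms}

If smooth terms with a common solution set have PL condition numbers at most $K$, then their sum has QG condition number at most $K$. Going in the other direction has a cost, which decreases with the dimension.

\begin{theorem}\label{thm:cond}
Let $n\geq2$ and $\kappa\geq3$. Consider decompositions of $f\in\Q_n(\kappa)$ into finitely many smooth PL functions that each have the same unique minimizer as $f$.
\begin{itemize}
\item For each integer $1\leq m\leq n-1$, every $f\in\Q_n(\kappa)$ has such a decomposition with at most $C_m\kappa$ terms, each with PL condition number at most $C_m\kappa^{1+2/m}$.
\item For some $f\in\Q_n(\kappa)$, every such decomposition has a term with PL condition number at least $c_n\kappa^{1+2/(n-1)}$.
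\end{itemize}
Here $C_m$ depends only on $m$, and $c_n>0$ depends only on $n$.
\end{theorem}

Taking $m=n-1$ shows that the optimal exponent is $(n+1)/(n-1)$, while fixing $m$ gives bounds that do not depend on the dimension. The lower bound allows any finite number of terms. The proof is in Appendix~\ref{sec:cond}.

\section{Possible Criticisms}\label{sec:crit}

There are several things that these results do not say.
\begin{itemize}
\item {\bf They are not oracle lower bounds.} If the terms have the same solution set and can be accessed separately, then minimizing any one of them solves the problem. Our results describe the landscape of the sum, which is what gradient descent on the sum sees.\smallskip
\item {\bf The terms need not be $C^2$.} We work with Lipschitz gradients, as in the hierarchy of~\citet{karimi2026}. We do not claim that a $C^2$ function can be split into $C^2$ terms. This may be a real difference, since infinitely differentiable PL functions are much more rigid~\citep{boumal}.\smallskip
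\item {\bf The counts are for the worst case.} Theorems~\ref{thm:count} and~\ref{thm:cond} do not give the best decomposition of an individual function, and they assume a unique minimizer. They also use different constructions, so we do not claim that exactly $k(\kappa)$ terms can achieve the optimal conditioning.\smallskip
\item {\bf Terms with larger solution sets are not characterized.} Over-parameterized models lead to terms whose solution sets intersect without being equal. Our decompositions are special cases of this situation and the lower bound in Theorem~\ref{thm:count} covers it, but we do not describe all sums of this kind.
\end{itemize}

\section{Related Works}\label{sec:related}

We are not aware of earlier work that characterizes sums of PL functions or bounds the number of terms. The closest results, and the sources of the ideas that we borrow, are as follows.
\begin{itemize}
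\item {\bf Calculus rules}: \citet{lipong} give operations that preserve Kurdyka-\L{}ojasiewicz exponents, including block-separable sums. \citet{martinez} shows that finitely many functions are invex with respect to a common kernel exactly when all of their non-negative combinations are invex. These works identify when sums behave well, while we describe how badly they can behave.\smallskip
\item {\bf When QG implies PL}: The implication holds for convex functions~\citep{karimi2016}, near the solutions of $C^2$ functions~\citep{rebjock}, and when the negative curvature is small compared to the growth constant~\citep{abbas,liao}. \citet{rebjock} also give a $C^1$ function satisfying QG but not PL near its minimizer. Corollary~\ref{cor:invex} obtains this together with invexity and a Lipschitz gradient.\smallskip
\item {\bf Interpolation}: \citet{vaswani} prove linear convergence of stochastic gradient descent under PL and an interpolation-type noise condition. Their PL assumption is on the average of the terms. Theorem~\ref{thm:closure} shows that placing it on the individual terms would only give QG for the average.\smallskip
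\item {\bf Sublevel sets}: \citet{thoma} study the connectedness of sublevel sets of PL and invex functions. Our lower bound on the number of terms uses a form of this property, which we prove in the few lines needed.\smallskip
\item {\bf Oscillating constructions}: Multiplying $r^2$ by an oscillating factor is the device behind the toilet flush function and other examples of~\citet{karimi2026}, which were our starting point. Using fast oscillations to satisfy a constraint on derivatives goes back to~\citet{nash} and to convex integration~\citep{gromov}. Encoding a value in the width of a pulse is the pulse-width modulation of electrical engineering. The fact that our harmonic function has no interior critical points is the key lemma in the Rad\'o-Kneser-Choquet theorem~\citep[see][Chapter~3]{duren}.
\end{itemize}

\renewcommand{\bibname}{References}
\appendix

\section{Multipliers and Pulses}\label{sec:tools}

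All of our decompositions have the form $f=\sum_iE\Phi_i$, where $E$ is a reference function and the $\Phi_i$ are oscillating factors. This section collects the tools that they share. We subtract constants so that optimal values are $0$. We ignore the trivial case $S=\R^n$ and write $\Omega=\R^n\setminus S$. Derivatives are measured in operator norms, and bounds on second derivatives hold almost everywhere. An $L$-smooth function $f$ with solution set $S$ satisfies
\begin{equation}\label{eq:basic}
f\leq\frac L2d^2,\qquad\norm{\nabla f}\leq Ld,\qquad\norm{\nabla f}^2\leq2Lf.
\end{equation}

\textbf{Multipliers}. We call $h:\Omega\to\R$ a \emph{multiplier} if it has a locally Lipschitz gradient and
\[
\norm h_*=\operatorname*{ess\,sup}_\Omega\left(|h|+d\norm{\nabla h}+d^2\norm{\nabla^2h}\right)<\infty.
\]
Sums and products of multipliers are multipliers. By the chain rule, so is $G(h_1,\dots,h_s)$ if $G$ is bounded and has a bounded Lipschitz gradient on a convex set containing the range of $(h_1,\dots,h_s)$. This last fact only uses the bounds on the derivatives of the $h_j$.

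If $f$ and $E$ are smooth with solution set $S$ and $E$ satisfies QG, then $f/E$ is a multiplier by~\eqref{eq:basic} and the quotient rule. In the other direction, suppose that $E$ is $L_E$-smooth with solution set $S$ and that $h$ is a multiplier. Then
\begin{equation}\label{eq:product}
Eh\text{, extended by $0$ on $S$, is $2L_E\norm h_*$-smooth.}
\end{equation}
Indeed, \eqref{eq:basic} gives this bound on the Hessian in $\Omega$, along with $Eh=O(d^2)$ and $\nabla(Eh)=O(d)$. So the gradient exists everywhere, is continuous, and vanishes on $S$. The Lipschitz bound on a segment that meets $S$ follows by splitting the segment at its first and last points in $S$.

\textbf{A criterion for PL}. For a vector field $X$ we write $Xh=\langle\nabla h,X\rangle$. The next lemma allows a factor to change quickly along $X$, provided that it changes much more quickly in some other direction.

\begin{lemma}\label{lem:pl}
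Let $E$ be $L_E$-smooth with solution set $S$ and QG constant $\mu_E$, and put $\delta=\mu_E/(8L_E)$. Let $X$ be a vector field on $\Omega$ with $XE=E$ and $\norm X\leq Bd$. If a multiplier $\Phi\geq\epsilon>0$ satisfies
\begin{equation}\label{eq:criterion}
|X\Phi|\leq\half\Phi+\delta d\norm{\nabla\Phi}\quad\text{on }\Omega,
\end{equation}
then $g=E\Phi$ is smooth, has solution set $S$, and satisfies PL with constant $\epsilon\mu_E/(64(B+1)^2)$.
\end{lemma}
\begin{proof}
Only the PL inequality on $\Omega$ needs an argument. We have $\delta d\norm{\nabla E}/E\leq1/4$ and $\nabla\Phi/\Phi=\nabla g/g-\nabla E/E$. Thus
\[
Bd\frac{\norm{\nabla g}}{g}\geq\frac{Xg}{g}=1+\frac{X\Phi}{\Phi}\geq\half-\delta d\frac{\norm{\nabla\Phi}}{\Phi}\geq\frac14-\delta d\frac{\norm{\nabla g}}{g}.
\]
Since $\delta\leq1$, this gives $\norm{\nabla g}\geq g/(4(B+1)d)$. Square this and use $g/d^2\geq\epsilon\mu_E/2$. \qed
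\end{proof}

\textbf{Pulses}. Fix $\eta\in(0,1]$ and an integer $k\geq2+2\eta$. Let $\beta$ be the convolution of the indicator of $[0,1]$ with a $C^\infty$ probability density that is positive exactly on $(0,\eta)$. Then $\beta$ is positive exactly on $(0,1+\eta)$, has integral $1$, and satisfies $\sum_{i\in\Z}\beta(t-i)=1$. Define
\[
\beta_k(t)=\sum_{j\in\Z}\beta(t-jk),\qquad\Pi_k(\alpha,u)=\int_{\alpha-u}^\alpha\beta_k(t)\,dt,\qquad J=[1+\eta,\,k-1-\eta].
\]
As a function of the phase $\alpha$, this is a smoothed pulse of width $u$ that repeats with period $k$. For fixed $\eta$, its first and second derivatives are bounded independently of $k$.

\begin{lemma}\label{lem:pulse}
For $u\in J$ we have
\[
0\leq\Pi_k\leq1,\qquad\sum_{i=1}^k\Pi_k(\alpha-i,u)=u,\qquad|\partial_u\Pi_k|\leq|\partial_\alpha\Pi_k|.
\]
Further, $\Pi_k(\cdot,u)$ is strictly increasing on $[0,1+\eta]$, is non-increasing on $[1+\eta,k]$, and equals $0$ or $1$ wherever $\partial_\alpha\Pi_k=0$.
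\end{lemma}
\begin{proof}
The first two claims hold because $\beta_k\geq 0$ has integral $1$ over a period and $\sum_{i=1}^k\beta_k(t-i)=1$. Next,
\[
\partial_\alpha\Pi_k=\beta_k(\alpha)-\beta_k(\alpha-u),\qquad\partial_u\Pi_k=\beta_k(\alpha-u).
\]
If $\beta_k(\alpha)$ and $\beta_k(\alpha-u)$ were both positive, then $u$ would be at distance less than $1+\eta$ from a multiple of $k$. So at most one of them is positive, which gives the inequality and the monotonicity. If $\partial_\alpha\Pi_k=0$ then both vanish. In this case each bump of $\beta_k$ is either inside or outside $[\alpha-u,\alpha]$, so $\Pi_k$ is an integer. \qed
\end{proof}

\section{QG Functions are Sums of PL Functions}\label{sec:closure}

In this section we prove Theorem~\ref{thm:closure}. A sum of smooth PL functions with solution set $S$ satisfies QG, since each term does. Conversely, suppose that $f$ satisfies QG. Both $f$ and $P$ are then comparable to $d^2$, so after re-scaling $P$ we have $P\leq f\leq\Gamma P$ for some $\Gamma\geq1$. Below, $c$ and $C$ denote positive constants that may depend on $f$, $P$, $\Gamma$, and $n$. They do not depend on the point, the index $j$, or the frequency $N$.

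\textbf{Regularizing the reference function}. We use the regularized distance~\citep[Chapter~VI, Theorem~2]{stein}. This is a function $\Delta\in C^\infty(\Omega)$ with $cd\leq\Delta\leq Cd$ and $\norm{\nabla^s\Delta}\leq C_sd^{1-s}$ for all $s\geq1$. Let $P_j$ be the convolution of $P$ with a standard even mollifier of radius $\tau2^j$, and set
\[
E=\sum_{j\in\Z}\beta(\log_2\Delta-j)P_j\quad\text{on }\Omega,
\]
using $\eta=1$ in the definition of $\beta$. Smoothness gives $|P_j-P|\leq C\tau^24^j$ and $\norm{\nabla P_j-\nabla P}\leq C\tau2^j$. At each point at most two terms are non-zero, and for these $2^j$ is comparable to $d$. Hence $|E-P|\leq C\tau^2d^2$ and $\norm{\nabla E-\nabla P}\leq C\tau d$, with $C$ independent of $\tau$.

Because $P$ satisfies QG and PL, we have $P\geq cd^2$ and $\norm{\nabla P}\geq cd$. We can thus fix a small $\tau$ for which $P/2\leq E\leq2P$ and $\norm{\nabla E}\geq cd$. We also have $\norm{\nabla^2P_j}\leq C$ and $\norm{\nabla^3P_j}\leq C2^{-j}$. After dividing $E$ by $24$, we obtain
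\begin{equation}\label{eq:E}
12\leq f/E\leq48\Gamma,\qquad\norm{\nabla E}\geq cd,\qquad\norm{\nabla^sE}\leq Cd^{2-s}\quad(0\leq s\leq3).
\end{equation}
As in~\eqref{eq:product}, the extension of $E$ by $0$ is smooth. It has solution set $S$ and satisfies QG.

\textbf{Phases that are constant along the flow}. Define
\[
X=\frac{E\,\nabla E}{\norm{\nabla E}^2},\qquad\ell=\log E,\qquad k=\lceil48\Gamma\rceil+4,\qquad T=9k.
\]
Then $XE=E$ and $X\ell=1$, and~\eqref{eq:E} gives $\norm{\nabla^sX}\leq Cd^{1-s}$ for $0\leq s\leq2$. Let $F_t$ be the flow of $X$. It exists in $\Omega$ for all $t\in\R$, since over a bounded time interval $d$ stays between two positive constants and the speed is bounded.

For $j\in\Z$, consider the slab $\Omega_j=\{|\ell-jT|<T\}$. On this slab $d$ is comparable to $d_j=e^{jT/2}$. We project the slab onto its middle level set $\{\ell=jT\}$ using
\[
\pi_j(x)=F_{jT-\ell(x)}(x).
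\]
After re-scaling lengths by $d_j$, the field $X$ and the first two derivatives of $X$ and $\ell$ are bounded on $\Omega_j$ uniformly in $j$. The trajectory from $x$ to $\pi_j(x)$ stays in $\Omega_j$ and takes time at most $T$. So Gr\"onwall's inequality for the variational equations gives $\norm{D\pi_j}\leq C$ and $\norm{D^2\pi_j}\leq C/d$ on $\Omega_j$.

For $l\in\{1,2\}$ define the phase
\[
\alpha_{j,l}(x)=\frac N{d_j}\langle\pi_j(x),e_l\rangle,
\]
where $e_l$ is a coordinate vector. It satisfies $X\alpha_{j,l}=0$ and $d\norm{\nabla\alpha_{j,l}}+d^2\norm{\nabla^2\alpha_{j,l}}\leq CN$.

Let $\nu$ be the unit normal $\nabla E/\norm{\nabla E}$ at $y=\pi_j(x)$. If $\nu_l^2\leq2/3$, then the level set has a unit tangent vector $e$ at $y$ with $\langle e,e_l\rangle\geq1/\sqrt3$. Write $x=F_t(y)$. Since $\pi_j\circ F_t$ is the identity on the level set, the vector $Y=DF_t(y)e$ satisfies $D\pi_j(x)Y=e$. It also has $\norm Y\leq C$, again by Gr\"onwall's inequality. Therefore
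\begin{equation}\label{eq:fast}
d\norm{\nabla\alpha_{j,l}}\geq cN\quad\text{wherever }\nu_l^2\leq2/3.
\end{equation}
Choose a $C^\infty$ function $\omega:\R\to[0,1]$ that is $1$ below $1/3$ and $0$ above $2/3$. On $\Omega_j$ set $\omega_{j,1}=\omega(\nu_1^2)$ and $\omega_{j,2}=1-\omega_{j,1}$. Since $\nu_1^2+\nu_2^2\leq1$, the bound~\eqref{eq:fast} holds on the support of $\omega_{j,l}$. This is where we use $n\geq2$.

\textbf{The decomposition}. Choose a $C^\infty$ function $\chi:\R\to[0,1]$ that is $1$ on $[-2T/3,2T/3]$, has compact support in $(-T,T)$, and satisfies $|\chi'|\leq1/(2k)$. This is possible since $T/3=3k$. Choose also a $C^\infty$ function $\sigma\geq0$ with compact support in $(-2T/3,2T/3)$ and $\sum_j\sigma(t-jT)=1$. Write $\chi_j=\chi(\ell-jT)$ and $\sigma_j=\sigma(\ell-jT)$, and define
\[
w=\frac fE-4-4\sum_j\chi_j,\qquad u_{j,l}=2+\sigma_j\omega_{j,l}w.
\]
Slabs whose indices have the same parity are disjoint, so $\sum_j\chi_j\leq2$. By~\eqref{eq:E} we get $0\leq w\leq48\Gamma$, and thus $u_{j,l}\in[2,k-2]$. This is the interval $J$ for $\eta=1$. The $u_{j,l}$ are multipliers, with $\norm{u_{j,l}}_*\leq U$ for a constant $U$ independent of $j$ and $N$.

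For $p\in\{0,1\}$, $l\in\{1,2\}$, and $1\leq i\leq k$, define the multiplier
\[
\Phi_{p,l,i}=\frac1k+\sum_{j\equiv p\ (\mathrm{mod}\ 2)}\chi_j\,\Pi_k(\alpha_{j,l}-i,\,u_{j,l}).
\]
Using Lemma~\ref{lem:pulse} and $\chi_j\sigma_j=\sigma_j$, we have
\[
\sum_{p,l,i}\Phi_{p,l,i}=4+\sum_j\chi_j(u_{j,1}+u_{j,2})=4+4\sum_j\chi_j+w=\frac fE.
\]
So $f$ is the sum of the functions $E\Phi_{p,l,i}$, and there are $4k\leq212\,\Gamma$ of them.

\textbf{Each term is PL}. We check~\eqref{eq:criterion} for $\Phi=\Phi_{p,l,i}$ at a point $x$. Near $x$ at most one index $j$ contributes. If $x$ is outside the support of $u_{j,l}-2$, then only $\chi_j$ varies along $X$ and $|X\Phi|\leq1/(2k)\leq\Phi/2$. Otherwise $\chi_j=1$ near $x$ and~\eqref{eq:fast} applies, so Lemma~\ref{lem:pulse} gives
\[
|X\Phi|\leq CU|\partial_u\Pi_k|,\qquad d\norm{\nabla\Phi}\geq cN|\partial_\alpha\Pi_k|-U|\partial_u\Pi_k|\geq(cN-U)|\partial_u\Pi_k|.
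\]
Thus~\eqref{eq:criterion} holds everywhere once $N$ is large enough, and Lemma~\ref{lem:pl} completes the proof of Theorem~\ref{thm:closure}.

\section{The Exact Number of Terms}\label{sec:count}

In this section we prove Theorem~\ref{thm:count}. We place the minimizer at $0$, write $r=\norm x$ and $\theta=x/r$, and normalize so that $L=1$ and $\mu=1/\kappa$. Define
\[
\rho=1+\frac{(\kappa-3)^2}{8(\kappa-1)}=\frac{(\kappa+1)^2}{8(\kappa-1)}.
\]
Then $k(\kappa)$ is the smallest integer $k$ with $k-1>\rho$. Since $\kappa\geq3$ we also have
\begin{equation}\label{eq:rho}
2\sqrt\rho+2\sqrt{\rho-1}=\sqrt{2(\kappa-1)}.
\end{equation}

\subsection{Upper Bound}

Let $f\in\Q_n(\kappa)$ and $k=k(\kappa)$. We first bound how far $f$ can drop as we move outward along a ray.

\begin{lemma}\label{lem:ray}
For all $x$ and all $t\geq1$ we have $f(x)\leq\rho f(tx)$.
\end{lemma}
\begin{proof}
We may assume that $f(x)>f(tx)$. Let $\phi(s)=f(s\theta)$. Let $b$ minimize $\phi$ on $[r,\infty)$, and let $a$ maximize $\phi$ on $[0,b]$. Both are interior points, so $\phi'$ vanishes at $0<a<b$. Also, $q=\phi(a)/\phi(b)\geq f(x)/f(tx)$.

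Between two zeros of $\phi'$ at distance $s$, a $1$-smooth function changes by at most $s^2/4$. Hence
\[
b\geq2\sqrt{\phi(a)}+2\sqrt{\phi(a)-\phi(b)}.
\]
QG and smoothness give $s^2/(2\kappa)\leq\phi(b)+(s-b)^2/2$ for all $s$, and taking $s=\kappa b/(\kappa-1)$ yields $b^2\leq2(\kappa-1)\phi(b)$. Combining these gives $2\sqrt q+2\sqrt{q-1}\leq\sqrt{2(\kappa-1)}$, so $q\leq\rho$ by~\eqref{eq:rho}. \qed
\end{proof}

Next we take a soft minimum along rays, to get a reference function that increases radially and is close to $f$.

\begin{lemma}\label{lem:ref}
There are a smooth QG function $E$ with solution set $\{0\}$ and a radial vector field $X$ with $XE=E$ and $\norm X\leq Br$, such that $f/E$ takes its values in a compact subset of $(1,k-1)$.
\end{lemma}
\begin{proof}
For an integer $p\geq1$, define $w>0$ on $\R^n\setminus\{0\}$ by
\[
w(x)^p=\int_1^\infty\left(\frac{f(x)}{f(tx)}\right)^p\frac{dt}t.
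\]
For $t\geq1$ we have
\[
t^{-2\kappa}\leq\frac{f(x)}{f(tx)}\leq\min\{\rho,\kappa/t^2\}.
\]
The lower bound comes from integrating $\langle\nabla f(y),y\rangle\leq2\kappa f(y)$ along the ray. The upper bound comes from Lemma~\ref{lem:ray}, QG, and~\eqref{eq:basic}. Integrating, and splitting the upper bound at $t=\sqrt\kappa$, gives
\[
\frac1{2\kappa p}\leq w^p\leq\frac{\rho^p\log\kappa}2+\frac1{2p}\leq\kappa\rho^p.
\]
So $\sup w/\inf w\leq\rho(2\kappa^2p)^{1/p}$, which is less than $k-1$ for large $p$. Fix such a $p$.

The function $v=f/r^2$ is a multiplier that is bounded away from $0$, and dilations do not change $\norm{\cdot}_*$. Since $f(x)/f(tx)=t^{-2}v(x)/v(tx)$, the integrand has multiplier norm $O(t^{-2p-1})$. Therefore $w^p$ and $1/w$ are multipliers, and $E=f/w$ is smooth by~\eqref{eq:product} and satisfies QG.

Finally, $E(sx)^{-p}=\int_s^\infty f(tx)^{-p}\,dt/t$. Differentiating at $s=1$ gives $\langle\nabla E(x),x\rangle=E/(pw^p)$, so we can take $X=pw^px$. Multiplying $E$ by a constant moves the closure of the range of $f/E$ into $(1,k-1)$. \qed
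\end{proof}

We can now choose $\epsilon>0$ and $\eta\in(0,1/2)$ so small that the multiplier
\[
u=f/E-k\epsilon
\]
takes its values in $J=[1+\eta,k-1-\eta]$. We would like to split $u$ into $k$ pulses, using a phase that changes quickly everywhere on the unit sphere. For $n\geq3$ no such phase exists, because a map from the sphere to the circle lifts to a real function and so has a critical point. Using several phases as in Appendix~\ref{sec:closure} would multiply the number of terms. Instead, we let a single phase wind around a singular set and use the next lemma near that set. We identify $\R^2$ with $\mathbb C$.

\begin{lemma}\label{lem:vortex}
There are functions $V_1,\dots,V_k:\mathbb C\times J\to[0,1]$ with bounded Lipschitz gradients, and a constant $C_0$, such that
\[
\sum_{i=1}^kV_i(\zeta,u)=u,\qquad|\partial_uV_i|\leq C_0(1+|\zeta|)\norm{\nabla_\zeta V_i}.
\]
For $|\zeta|\geq3/2$ they depend on $\zeta$ only through $\arg\zeta$.
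\end{lemma}
\begin{proof}
Let $H(\cdot,u)$ be the harmonic function on the unit disc with boundary values $H(e^{\im\vartheta},u)=\Pi_k(k\vartheta/(2\pi),u)$. The boundary data are $C^\infty$, so $H$ is $C^\infty$ in both variables up to the boundary. By Lemma~\ref{lem:pulse} and the maximum principle,
\begin{equation}\label{eq:Hsum}
0\leq H\leq1,\qquad\sum_{i=1}^kH(e^{-2\pi\im i/k}z,u)=u.
\end{equation}

We claim that $\nabla_zH$ does not vanish on the closed disc. At a boundary point where the tangential derivative vanishes, $H$ equals $0$ or $1$ by Lemma~\ref{lem:pulse}. This is an extreme value of a non-constant harmonic function, so the normal derivative is non-zero by Hopf's lemma.

For an interior point, compose $H$ with a M\"obius automorphism of the disc so that the point is $0$. The new boundary function $h(\vartheta)$ is still strictly increasing on one arc and non-increasing on the complementary arc. Let $a$ be an affine function on the plane that is positive inside the first arc and negative inside the second. Then $\int_0^{2\pi}a(e^{\im\vartheta})h'(\vartheta)\,d\vartheta>0$ while $\int_0^{2\pi}h'(\vartheta)\,d\vartheta=0$. So the first Fourier coefficient of $h'$, and hence of $h$, is non-zero. This says that the gradient at $0$ is non-zero, proving the claim. By compactness, $\norm{\nabla_zH}\geq c>0$ for $|z|\leq1$ and $u\in J$.

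Now define $V(te^{\im\vartheta},u)=H(s(t)e^{\im\vartheta},u)$, where
\[
s(t)=\begin{cases}t&0\leq t\leq1/2,\\ 1-\half(3/2-t)^2&1/2\leq t\leq3/2,\\ 1&t\geq3/2.\end{cases}
\]
This function has a bounded Lipschitz gradient. For $t\leq1/2$ the required inequality follows from $\norm{\nabla_zH}\geq c$. For $t\geq1/2$, write $H$ in polar coordinates $(s,\vartheta)$. At $s=1$ we have $|\partial_uH|\leq(2\pi/k)|\partial_\vartheta H|$ by Lemma~\ref{lem:pulse}. Both derivatives are Lipschitz in $s$, so
\[
|\partial_uV|\leq C|\partial_\vartheta V|+C(1-s(t)).
\]
In this range $s\geq1/2$ and $1-s\leq s'\leq1$. Using $\norm{\nabla_zH}\geq c$ again,
\[
c(1-s)\leq s'\left(|\partial_sH|+2|\partial_\vartheta H|\right)\leq|\partial_tV|+2|\partial_\vartheta V|.
\]
Since $|\partial_tV|+|\partial_\vartheta V|\leq(1+t)\norm{\nabla_\zeta V}$, the inequality holds for $V$. Take $V_i(\zeta,u)=V(e^{-2\pi\im i/k}\zeta,u)$ and use~\eqref{eq:Hsum}. \qed
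\end{proof}

We now wrap this vortex around the sphere in a tight spiral. Below, $\nabla_\theta$ is the gradient along the unit sphere $\mathbb S^{n-1}$.

\begin{lemma}\label{lem:sphere}
For every $n\geq2$ and $A>0$ there is a map $\zeta:\mathbb S^{n-1}\to\mathbb C$, given by a $C^\infty$ function of the coordinates, such that the functions $\Psi_i(\theta,u)=V_i(\zeta(\theta),u)$ satisfy $\norm{\nabla_\theta\Psi_i}\geq A|\partial_u\Psi_i|$.
\end{lemma}
\begin{proof}
Write $z=\theta_1+\im\theta_2$. For an integer $N\geq6$, take
\[
\zeta=2z^N\quad\text{if }n=2,\qquad\zeta=Nze^{\im N\theta_3}\quad\text{if }n\geq3.
\]
By Lemma~\ref{lem:vortex}, it is enough to prove the following bound and then take $N$ large:
\begin{equation}\label{eq:stretch}
\norm{\nabla_\theta\Psi_i}\geq\frac{\sqrt N}5(1+|\zeta|)\norm{\nabla_\zeta V_i}.
\end{equation}

Suppose first that $|\zeta|>3/2$, which is always the case for $n=2$. Then $V_i$ only depends on the argument, so $\norm{\nabla_\theta\Psi_i}=|\zeta|\,\norm{\nabla_\zeta V_i}\,\norm{\nabla_\theta\arg\zeta}$. For $n=2$ the last factor is $N$. For $n\geq3$, the vectors $\nabla_\theta\arg z=(-\theta_2,\theta_1,0,\dots,0)/|z|^2$ and $\nabla_\theta\theta_3=e_3-\theta_3\theta$ are orthogonal. Hence
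\[
\norm{\nabla_\theta\arg\zeta}^2=\frac1{|z|^2}+N^2(1-\theta_3^2)\geq\frac1{|z|^2}+N^2|z|^2\geq2N.
\]
In both cases~\eqref{eq:stretch} follows from $|\zeta|\geq\frac35(1+|\zeta|)$.

Now suppose that $n\geq3$ and $|\zeta|\leq3/2$, so that $|z|\leq3/(2N)$. Let $e$ be a unit vector in the plane of the first two coordinates, which we also view as a complex number. The tangent vector $e-\langle e,\theta\rangle\theta$ has norm at most $1$, and the derivative of $\zeta$ along it is
\[
Ne^{\im N\theta_3}\left(e-\langle e,\theta\rangle z(1+\im N\theta_3)\right).
\]
The second term in the parentheses has modulus at most $|z|^2(1+N)\leq1/2$. Choose $e$ so that its rotation by the angle $N\theta_3$ points along $\nabla_\zeta V_i$. This gives $\norm{\nabla_\theta\Psi_i}\geq\frac N2\norm{\nabla_\zeta V_i}$, which implies~\eqref{eq:stretch}. \qed
\end{proof}

\textbf{The decomposition}. For $1\leq i\leq k$, define the multiplier $\Phi_i(x)=\epsilon+\Psi_i(\theta,u(x))$. Then $\sum_iE\Phi_i=E(k\epsilon+u)=f$. Let $U=\sup r\norm{\nabla u}$, which does not depend on $A$. Since $X$ is radial, $\theta$ is constant along $X$. Therefore
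\[
|X\Phi_i|\leq BU|\partial_u\Psi_i|,\qquad r\norm{\nabla\Phi_i}\geq\norm{\nabla_\theta\Psi_i}-U|\partial_u\Psi_i|\geq(A-U)|\partial_u\Psi_i|.
\]
So~\eqref{eq:criterion} holds when $A>U+BU/\delta$. By Lemma~\ref{lem:pl}, each of the $k$ terms $E\Phi_i$ is a smooth PL function with solution set $\{0\}$.

\subsection{Lower Bound}\label{sec:lower}

The obstruction comes from comparing the terms on two spheres.

\begin{lemma}\label{lem:spheres}
Let $k\geq2$, and let $g_1,\dots,g_k$ be non-constant smooth functions with minimum value $0$ that satisfy PL with constant $\mu'$. Suppose that their sum is a radial function $G(\norm x)$. Choose $t_0$ so that the ball of radius $t_0$ contains a minimizer and a non-minimizer of each $g_i$. Then for $t_0<a<b$ we have
\[
G(a)+\mu'(a-t_0)(b-a)\leq(k-1)G(b).
\]
\end{lemma}
\begin{proof}
Let $M_i(t)$ and $m_i(t)$ be the maximum and minimum of $g_i$ on the sphere of radius $t$.

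From any point where $g_i>0$, follow $\nabla g_i$ at unit speed. By PL, $\sqrt{g_i}$ increases at a rate of at least $\sqrt{\mu'/2}$. So the path exists for all time and leaves every ball. Starting inside the ball of radius $t_0$, and then starting at a maximizer on the sphere of radius $a$, gives
\begin{equation}\label{eq:ascent}
\sqrt{M_i(a)}\geq\sqrt{\mu'/2}\,(a-t_0),\qquad\sqrt{M_i(b)}\geq\sqrt{M_i(a)}+\sqrt{\mu'/2}\,(b-a).
\end{equation}
It follows that $M_i(b)\geq M_i(a)+\mu'(a-t_0)(b-a)$.

Next we show that $m_1(a)\leq m_1(b)$. Let $y$ attain $m_1(b)$, and let $x^*$ be a minimizer of $g_1$ in the ball of radius $t_0$. Move the segment from $y$ to $x^*$ by the gradient descent flow of $g_1$ for a time $\tau$. The flow fixes $x^*$, and by PL it multiplies function values by at most $e^{-2\mu'\tau}$. The trajectory of $y$ followed by the moved segment is a continuous path from $y$ to $x^*$, on which $g_1\leq\max\{m_1(b),Ce^{-2\mu'\tau}\}$. This path crosses the sphere of radius $a$, and we let $\tau\to\infty$.

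Evaluating the sum at a point attaining $M_i(b)$ gives $M_i(b)\leq G(b)-m_1(b)$ for $i\geq2$. Evaluating it at a point attaining $m_1(a)$ then gives
\[
G(a)\leq m_1(a)+\sum_{i=2}^kM_i(a)\leq m_1(b)+(k-1)\big(G(b)-m_1(b)\big)-\mu'(a-t_0)(b-a).
\]
The result follows since $k\geq2$ and $m_1(b)\geq0$. \qed
\end{proof}

\textbf{One wall and one moat}. Let $R_0=2\sqrt\rho$ and $R_1=2\sqrt\rho+2\sqrt{\rho-1}$, so that $R_1^2=2(\kappa-1)$ by~\eqref{eq:rho}. Define $\phi$ on $[0,\infty)$ by $\phi(0)=\phi'(0)=0$ and
\[
\phi''=-1\text{ on }W=\left(\sqrt\rho,\ 2\sqrt\rho+\sqrt{\rho-1}\right),\qquad\phi''=1\text{ elsewhere}.
\]
Integrating shows that $\phi'$ vanishes at $R_0$ and $R_1$, and that
\begin{equation}\label{eq:phi}
\phi(R_0)=\rho,\qquad\phi(R_1+h)=1+h^2/2\quad(h\geq0).
\end{equation}
We check that $\phi(t)\geq t^2/(2\kappa)$. On $[0,\sqrt\rho]$ we have $\phi=t^2/2$. On $[\sqrt\rho,R_0]$ the function $\phi-t^2/4$ is concave and is non-negative at both ends. On $[R_0,R_1]$ we have $\phi\geq1\geq R_1^2/(2\kappa)$. For $t=R_1+h$, Cauchy-Schwarz gives $t^2\leq\kappa(R_1^2/(\kappa-1)+h^2)=2\kappa\phi(t)$.

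The Hessian of $\phi(\norm x)$ has eigenvalues $\phi''(r)$ and $\phi'(r)/r$, which lie in $[-1,1]$. Thus $\phi(\norm x)$ belongs to $\Q_n(\kappa)$.

\textbf{Repeating the wall at large scales}. The minimizers of the terms could lie outside this wall, so we repeat it. Let $\xi(t)=\phi(t)-t^2/2$. This function vanishes on $[0,1]$, has $\xi''=-2$ on $W\subseteq(1,R_1)$ and $\xi''=0$ elsewhere, and satisfies $-R_1t\leq\xi(t)\leq0$. Define
\[
\Lambda_1=1,\qquad\Lambda_j=3R_1j\sum_{i<j}\Lambda_i\quad(j\geq2),\qquad\psi(t)=\frac{t^2}2+\sum_{j\geq1}\left(1-\frac1j\right)\Lambda_j^2\,\xi(t/\Lambda_j).
\]
The intervals $\Lambda_jW$ are disjoint, so $|\psi''|\leq1$. On $[0,1]$ we have $\psi=t^2/2$. For $t\in[\Lambda_j,\Lambda_{j+1}]$ the terms after the $j$th vanish, and using $\kappa\geq3$ we get
\[
\psi(t)\geq\left(1-\frac1j\right)\Lambda_j^2\phi(t/\Lambda_j)+\frac{t^2}{2j}-R_1t\sum_{i<j}\Lambda_i\geq\frac{t^2}{2\kappa}+\frac{t^2}{3j}-\frac{t\Lambda_j}{3j}\geq\frac{t^2}{2\kappa}.
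\]
So $f(x)=\psi(\norm x)$ belongs to $\Q_n(\kappa)$. The same bounds on the other terms show that $\Lambda_j^{-2}\psi(\Lambda_jt)\to\phi(t)$ for every fixed $t$.

\textbf{Counting the terms}. Suppose that $f$ is a sum of fewer than $k(\kappa)$ smooth PL functions. Discard the constant terms and subtract the minimum from each of the others. By splitting one term into equal parts, we can assume that there are exactly $k=k(\kappa)-1\geq2$ terms. Their sum is $\psi(\norm x)$ plus a constant.

Fix $h>0$ and apply Lemma~\ref{lem:spheres} with $a=\Lambda_jR_0$ and $b=\Lambda_j(R_1+h)$. Divide by $\Lambda_j^2$ and let $j\to\infty$. Using~\eqref{eq:phi}, $R_1\geq R_0$, and $k-1\leq\rho$, we obtain
\[
\rho+\mu'R_0h\leq\rho\left(1+h^2/2\right).
\]
This is false for small $h$, which completes the proof of Theorem~\ref{thm:count}.

\section{The Optimal Conditioning of the Terms}\label{sec:cond}

In this section we prove Theorem~\ref{thm:cond}. We again place the minimizer at $0$ and write $r=\norm x$ and $\theta=x/r$.

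\subsection{Upper Bound}

The idea is to use products of $m$ pulses, so that each pulse only has to encode an $m$th root. Here $C$ denotes constants that depend only on $m$, and the pulses use $\eta=1$. We normalize so that $\mu=2$ and $L=2\kappa$, and apply Lemma~\ref{lem:pl} with $E=r^2$ and $X=x/2$. By~\eqref{eq:basic}, the multiplier $w=f/r^2-1/2$ satisfies
\begin{equation}\label{eq:w}
\half\leq w\leq\kappa,\qquad r\norm{\nabla w}\leq C\sqrt{\kappa w},\qquad r^2\norm{\nabla^2w}\leq C\kappa.
\end{equation}

\textbf{Splitting by direction}. Let $I$ range over the $m+1$ subsets of $\{1,\dots,m+1\}$ of size $m$, and write $\theta_I=(\theta_l)_{l\in I}$. For every $\theta$, omitting the coordinate of largest magnitude among the first $m+1$ gives an $I$ with $1-\norm{\theta_I}^2\geq1/(m+1)$. Choose a $C^\infty$ function $\gamma\geq0$ that is $0$ below $1/(2m+2)$ and $1$ above $1/(m+1)$. Normalizing the functions $\gamma(1-\norm{\theta_I}^2)$ gives multipliers $\psi_I\geq0$ with $\sum_I\psi_I^m=1$ and $\norm{\psi_I}_*\leq C$.

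Since $r\nabla\theta_l=e_l-\theta_l\theta$, on the support of $\psi_I$ we have for all $p\in\R^I$ that
\begin{equation}\label{eq:gram}
r^2\Big\|\sum_{l\in I}p_l\nabla\theta_l\Big\|^2=\norm p^2-\langle p,\theta_I\rangle^2\geq\frac{\norm p^2}{2m+2}.
\end{equation}

\textbf{Splitting by size}. Choose a $C^\infty$ function $\sigma_0\geq 0$ that is positive exactly on $(1/2,2)$, and for $t>0$ set
\[
\sigma(t)=\sigma_0(t)\left(\frac{t}{\sum_{j\in\Z}\sigma_0(2^{-j}t)^m}\right)^{1/m}.
\]
Then $0\leq\sigma\leq2$ and $\sum_j2^j\sigma(2^{-j}t)^m=t$. With $h_{j,I}=\sigma(2^{-j}w)\psi_I$ we get
\[
w=\sum_{j,I}2^jh_{j,I}^m,
\]
where we only need the indices with $1/2\leq2^j\leq2\kappa$. Put $\lambda_j=2^j/\kappa\leq2$. On the support of $h_{j,I}$ we have $w\leq2^{j+1}$, so~\eqref{eq:w} gives
\[
r\norm{\nabla h_{j,I}}\leq C\lambda_j^{-1/2},\qquad r^2\norm{\nabla^2h_{j,I}}\leq C\lambda_j^{-1}.
\]

\textbf{The decomposition}. For constants $c_0,c_1\in(0,1/2]$ that will depend only on $m$, define
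\[
a_j=c_0\lambda_j^{1/2},\qquad q_j=(2^j/a_j)^{1/m},\qquad k_j=\lceil2q_j\rceil+4,\qquad\omega_j=q_j\lambda_j^{-1/2},\qquad\epsilon_j=\frac{c_1a_j\omega_j^2}{\kappa^{1+2/m}}.
\]
Note that $q_j^m=\kappa\lambda_j^{1/2}/c_0\geq1$, so $k_j\leq7q_j$ and $\omega_j\geq1/\sqrt2$. The pulse widths are
\[
u_{j,I}=\left(2^m+q_j^mh_{j,I}^m\right)^{1/m}\in[2,k_j-2].
\]
The function $t\mapsto(2^m+t^m)^{1/m}$ has bounded first and second derivatives on $[0,\infty)$. Hence $r\norm{\nabla u_{j,I}}\leq C\omega_j$ and $r^2\norm{\nabla^2u_{j,I}}\leq C\omega_j^2$. For each tuple $\mathbf i\in\{1,\dots,k_j\}^I$, define
\[
\Phi_{j,I,\mathbf i}=\epsilon_j+a_j\prod_{l\in I}\Pi_{k_j}(N\omega_j\theta_l-i_l,\,u_{j,I}),
\]
where $N$ will depend only on $m$. By Lemma~\ref{lem:pulse}, the sum over $\mathbf i$ is $k_j^m\epsilon_j+a_ju_{j,I}^m$. So the sum of all of these factors is $w+b$, where $b$ is the constant
\[
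b=(m+1)\sum_j\left(2^ma_j+k_j^m\epsilon_j\right)\leq(m+1)\sum_j\left(2^mc_0\lambda_j^{1/2}+7^mc_1c_0^{-2/m}\lambda_j^{1/m}\right).
\]
Both series are geometric with $\lambda_j\leq 2$, so we can choose $c_0$ and then $c_1$ to make $b<1/2$. We obtain
\[
f=\left(\half-b\right)r^2+\sum_{j,I,\mathbf i}r^2\Phi_{j,I,\mathbf i}.
\]
The first term has PL condition number $1$. The number of other terms is $(m+1)\sum_jk_j^m\leq C\kappa\sum_j\lambda_j^{1/2}\leq C\kappa$.

\textbf{Conditioning of each term}. For $\Phi=\Phi_{j,I,\mathbf i}$ and $u=u_{j,I}$, the chain rule gives
\[
\nabla\Phi=N\omega_j\sum_{l\in I}p_l\nabla\theta_l+p_0\nabla u,
\]
where $p=(p_l)_{l\in I}$ holds the partial derivatives in the phases and $p_0$ is the partial derivative in the width. By Lemma~\ref{lem:pulse} we have $|p_0|\leq\sum_{l\in I}|p_l|\leq\sqrt m\norm p$. Also $X\Phi=p_0Xu$, which vanishes outside the support of $\psi_I$. On that support, \eqref{eq:gram} gives
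\[
|X\Phi|\leq C\omega_j\norm p,\qquad r\norm{\nabla\Phi}\geq\left(\frac N{\sqrt{2m+2}}-C\right)\omega_j\norm p,
\]
with $C$ independent of $N$. So~\eqref{eq:criterion} holds for some $N$ depending only on $m$. By Lemma~\ref{lem:pl}, the term $r^2\Phi$ has solution set $\{0\}$ and PL constant $\epsilon_j/72$. By~\eqref{eq:product}, its smoothness constant is at most $4\norm\Phi_*\leq4\epsilon_j+Ca_j\omega_j^2$. The ratio of these is at most $C\kappa^{1+2/m}$, as claimed.

\subsection{Lower Bound}

We use the function $f(x)=\phi(\norm x)$ with one wall and one moat from Appendix~\ref{sec:lower}. The point is that the ridges of the terms must be narrow in order to all fit through the moat.

Suppose that $f=\sum_if_i$, where $f_i$ is $L_i$-smooth, has PL constant $\mu_i\geq L_i/K$, and has solution set $\{0\}$ with $f_i(0)=0$. On the sphere of radius $R_1$ we have $f=1$. Since PL implies QG with the same constant,
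\begin{equation}\label{eq:budget}
R_1^2\sum_iL_i\leq KR_1^2\sum_i\mu_i\leq2K.
\end{equation}

Let $M_i$ be the maximum of $f_i$ on this sphere. By the ascent argument behind~\eqref{eq:ascent}, $M_i$ is at least the maximum of $f_i$ on the sphere of radius $R_0$. Thus $\sum_iM_i\geq\rho\geq\kappa/8$.

Define $s_i>0$ by $s_i^2=M_i/(2L_iR_1^2)$. By~\eqref{eq:basic} we have $s_i\leq1/2$, and $\sqrt{f_i}$ is $\sqrt{L_i/2}$-Lipschitz. So $f_i\geq M_i/4$ within distance $s_iR_1$ of a point attaining $M_i$. This cap covers a fraction of the sphere that is at least $s_i^{n-1}$ times a positive constant depending only on $n$. Averaging $f=1$ over the sphere, and then using~\eqref{eq:budget}, gives
\[
\sum_iM_is_i^{n-1}\leq C_n,\qquad\sum_iM_is_i^{-2}=2R_1^2\sum_iL_i\leq4K,
\]
for a constant $C_n$ depending only on $n$. H\"older's inequality now yields
\[
\frac\kappa8\leq\sum_iM_i\leq\Big(\sum_iM_is_i^{n-1}\Big)^{\frac2{n+1}}\Big(\sum_iM_is_i^{-2}\Big)^{\frac{n-1}{n+1}}\leq C_n^{\frac2{n+1}}(4K)^{\frac{n-1}{n+1}}.
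\]
Hence $K\geq c_n\kappa^{(n+1)/(n-1)}$, which completes the proof of Theorem~\ref{thm:cond}.

\section{QG and Invexity Do Not Imply PL on Compact Sets}\label{sec:invex}

In this section we prove Corollary~\ref{cor:invex}. Write $f(x)=\phi(r)$, and let $g(r)=r^4/(1+r^2)$ and $\alpha=2\log r+\pi/4$. For $r>0$ we have
\[
\phi'(r)=2r(1+\sin\alpha)+\frac{g'(r)}{10},\qquad\phi''(r)=2+2\sin\alpha+4\cos\alpha+\frac{g''(r)}{10},
\]
where $g'(r)=(4r^3+2r^5)/(1+r^2)^2$ and $g''(r)=2+(6r^2-2)/(1+r^2)^3\in[0,5/2]$.

\textbf{Smoothness, QG, and invexity}. We have $|\phi''|\leq L=2+\sqrt{20}+1/4$. Since $\phi'(0)=0$ we also have $|\phi'(r)|/r\leq L$, so $f$ is $L$-smooth. It satisfies QG with $\mu=2-\sqrt2$. It is invex because $\phi'(r)>0$ for all $r>0$.

\textbf{Failure of PL}. Choose radii $r_j\to0$ at which $\sin\alpha=-1$. At these radii $\norm{\nabla f}^2=O(r_j^6)$ while $f\geq\mu r_j^2/2$. So no positive PL constant works on any neighbourhood of $0$.

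\textbf{Three terms}. We have $L/\mu<12$ and $k(12)=3+\lfloor81/88\rfloor=3$. For $n\geq2$, Theorem~\ref{thm:count} gives the decomposition.

\end{document}
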